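# Qualitative Stability of Convex Programs with Probabilistic Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Mathematics Subject Classification.** 90C15, 90C31.

**Keywords.** probabilistic constraints, qualitative stability, r-concave measures, Slater point.

**Abstract**

A theorem of Henrion concerns convex programs with a probabilistic constraint given by an r-concave measure. If there is a Slater point and the solution set is nonempty and bounded, then all problems whose measures are close enough in discrepancy are solvable, the solution set mapping is upper semicontinuous, and the optimal value obeys a Lipschitz estimate at the original measure. We give a short, self-contained proof. Its one idea is that a slight contraction towards the Slater point carries the original feasible set into the perturbed one, and the perturbed one into the original. We also prove directly Henrion's companion theorem on lower semicontinuity, which requires a random right-hand side, weakly analytic data and a strict convexity condition.

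## 1 Introduction

A probabilistic constraint accepts a decision $x$ when a random vector with distribution $\mu$ falls into a set $H(x)$ with probability at least $p\in(0,1)$. The resulting program is

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Let $\mathcal P(\mathbb R^s)$ denote the Borel probability measures on $\mathbb R^s$. Our standing assumptions are those of Henrion [4]:

$$g:\mathbb R^m\to\mathbb R \text{ is a convex function,}\tag{1}$$

$$X\text{ is a closed convex subset of }\mathbb R^m,\tag{2}$$

$$\text{the graph of }H:\mathbb R^m\rightrightarrows\mathbb R^s\text{ is closed and convex,}\tag{3}$$

$$\mu\in\mathcal P(\mathbb R^s)\text{ is } r\text{-concave, where } r<0.\tag{4}$$

In practice $\mu$ is replaced by an estimate $\nu$, such as an empirical measure, and the feasible set may then fail to be convex. The main result of [4], its Theorem 3.1, shows that $(P)$ is nevertheless stable if it has a Slater point and a nonempty bounded solution set.

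The proof in [4] has two stages. Stability of the problem restricted to a bounded neighbourhood of the solutions is quoted from Römisch and Schultz [12, Cor. 3.7], who rely on a theorem of Klatte [6]. The restriction is then removed by a contradiction argument with several cases and subsequences. For later developments see the survey [11] and, for rates of convergence of solutions under further hypotheses, [5]. I am not aware of an earlier proof of the full theorem that avoids this machinery.

Here both stages are replaced by one pair of inclusions. Put the origin at the Slater point and write $\Phi(\nu)$ for the feasible set belonging to $\nu$. Then

$$(1-\lambda)\Phi(\mu)\subseteq\Phi(\nu)\quad\text{and}\quad(1-\lambda)\Phi(\nu)\subseteq\Phi(\mu),$$

where $\lambda$ is of the order of the discrepancy between $\nu$ and $\mu$. The inclusions hold for the entire feasible sets, bounded or not, so no localization arises. No result from parametric optimization or duality is used.

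The ingredients are classical. Restoring feasibility by a convex combination with a Slater point is the device behind Robinson's error bound [9]. It also occurs, along sequences, in the second stage of the proof in [4]. Related bounds for multipliers and optimal values of convex programs appear in [2] and [8, Lemma 3.4]. Comparing an approximate probabilistic constraint with the true one at shifted probability levels is familiar from sample approximation [7]. The contribution of this note is to use one contraction in both directions and to read off the whole theorem from it.

Section 2 and the proof of Theorem 3.1 contain the complete argument. The rest is supplementary: a direct proof of the lower semicontinuity result [4, Th. 3.6], and an example on the sharpness of our estimate for the optimal value.

## 2 Preliminaries

### 2.1 r-concave measures

Assumption (4) means that

$$\mu((1-\lambda)B_0+\lambda B_1)\ge\big((1-\lambda)\mu(B_0)^r+\lambda\mu(B_1)^r\big)^{1/r}$$

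whenever $\lambda\in[0,1]$, the sets $B_0,B_1$ are convex Borel sets of positive measure, and the set on the left is Borel.

By (3), the values of $H$ are closed and convex. The set $(1-\lambda)H(x)+\lambda H(y)$ is $\sigma$-compact, hence Borel, and it lies in $H((1-\lambda)x+\lambda y)$. So if $\mu(H(x))\ge t>0$ and $\mu(H(y))\ge q>0$, then

$$\mu\big(H((1-\lambda)x+\lambda y)\big)\ge\big((1-\lambda)t^r+\lambda q^r\big)^{1/r}.\tag{5}$$

### 2.2 The perturbed problems and the discrepancy

For $\nu\in\mathcal P(\mathbb R^s)$, the feasible set, optimal value and solution set are

$$\Phi(\nu)=\{x\in X\mid\nu(H(x))\ge p\},\qquad \varphi(\nu)=\inf_{\Phi(\nu)}g,\qquad \Psi(\nu)=\operatorname*{argmin}_{\Phi(\nu)}g.$$

Perturbations are measured by the discrepancy

$$\alpha_{\mathcal B}(\nu,\mu)=\sup_{B\in\mathcal B}|\nu(B)-\mu(B)|.$$

Here $\mathcal B$ is a measure-determining class of closed sets that contains $H(x)$ for every $x\in X$. Only this last property will be used.

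The mapping $\Psi$ is *upper semicontinuous* at $\mu$ if each open set containing $\Psi(\mu)$ contains $\Psi(\nu)$ for all $\nu$ near $\mu$. It is *lower semicontinuous* at $\mu$ if each open set meeting $\Psi(\mu)$ meets $\Psi(\nu)$ for all $\nu$ near $\mu$. We write $d(x,A)$ for the Euclidean distance from $x$ to $A$, and recall that finite convex functions on $\mathbb R^m$ are continuous.

The next two facts are standard (cf. [12, Prop. 3.1] and [10, Th. 27.2]). We include their proofs.

**Proposition 2.1** *Assume (1)–(4).*

1. *$\Phi(\nu)$ is closed for every $\nu\in\mathcal P(\mathbb R^s)$, and $\Phi(\mu)$ is convex.*
2. *If $\Psi(\mu)$ is nonempty and bounded, then for each $\rho>0$ there is an $\eta>0$ such that*
$$y\in\Phi(\mu),\quad g(y)\le\varphi(\mu)+\eta\quad\Longrightarrow\quad d(y,\Psi(\mu))<\rho.$$

**Proof.** 1. Let $x_n\in\Phi(\nu)$ converge to $x$. Then $x\in X$. As the graph of $H$ is closed, a point lying in infinitely many $H(x_n)$ lies in $H(x)$. Hence $\nu(H(x))\ge\lim_k\nu\big(\bigcup_{n\ge k}H(x_n)\big)\ge p$. Convexity of $\Phi(\mu)$ follows from (5) with $t=q=p$.

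2. The set $\{y\in\Phi(\mu)\mid d(y,\Psi(\mu))=\rho\}$ is compact, possibly empty, and contains no solution. So $g>\varphi(\mu)+\eta$ on it for some $\eta>0$. On the convex set $\{y\in\Phi(\mu)\mid g(y)\le\varphi(\mu)+\eta\}$, the continuous function $d(\cdot,\Psi(\mu))$ therefore takes the value $0$ and omits the value $\rho$. Hence it stays below $\rho$. ∎

## 3 Qualitative Stability

The following is Theorem 3.1 of [4], with the same hypotheses and conclusions.

**Theorem 3.1** *In addition to (1)–(4), suppose that*

1. *$\Psi(\mu)$ is nonempty and bounded;*
2. *$q:=\mu(H(\hat x))>p$ for some $\hat x\in X$.*

*Then $\Psi$ is upper semicontinuous at $\mu$ with respect to $\alpha_{\mathcal B}$. Moreover, there are $L,\delta>0$ such that every $\nu\in\mathcal P(\mathbb R^s)$ with $\alpha_{\mathcal B}(\nu,\mu)<\delta$ satisfies*

$$\Psi(\nu)\ne\emptyset\qquad\text{and}\qquad|\varphi(\nu)-\varphi(\mu)|\le L\,\alpha_{\mathcal B}(\nu,\mu).$$

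**Proof.** After translating $\mathbb R^m$ and adding a constant to $g$, we may assume that $\hat x=0$ and $\varphi(\mu)=0$. Put

$$D=g(\hat x)-\varphi(\mu)\ge0,\qquad \kappa=\frac{(q/p)^r-1}{r}>0,\qquad \varepsilon=\alpha_{\mathcal B}(\nu,\mu),\qquad \lambda=\frac{\varepsilon}{\kappa(p-\varepsilon)}.$$

We consider only $\nu$ so close to $\mu$ that $\varepsilon\le p/2$ and $\lambda\le1/2$.

*The contraction.* Let $t\in\{p-\varepsilon,p\}$, and let $x\in X$ satisfy $\mu(H(x))\ge t$. Then $(1-\lambda)x\in X$, and

$$\mu\big(H((1-\lambda)x)\big)\ \ge\ t\big(1-\lambda+\lambda(q/t)^r\big)^{1/r}\ \ge\ t(1+r\kappa\lambda)^{1/r}\ \ge\ t(1+\kappa\lambda)\ \ge\ t+\varepsilon .$$

The four steps use, in order, inequality (5) with $y=0$, the bound $(q/t)^r\le(q/p)^r=1+r\kappa$, the tangent at $u=1$ to the convex function $u^{1/r}$, and the definition of $\lambda$.

If $x\in\Phi(\mu)$, take $t=p$. Then $H((1-\lambda)x)$ has $\mu$-measure at least $p+\varepsilon$, and so $\nu$-measure at least $p$. If $x\in\Phi(\nu)$, take $t=p-\varepsilon$. Then $H((1-\lambda)x)$ has $\mu$-measure at least $p$. Thus

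$$(1-\lambda)\Phi(\mu)\subseteq\Phi(\nu),\qquad(1-\lambda)\Phi(\nu)\subseteq\Phi(\mu).\tag{6}$$

*The optimal value.* Convexity gives $g((1-\lambda)x)\le(1-\lambda)g(x)+\lambda D$ for all $x$. By the first inclusion in (6), the closed set

$$S=\{x\in\Phi(\nu)\mid g(x)\le\lambda D\}$$

therefore contains the nonempty set $(1-\lambda)\Psi(\mu)$. So minimizing $g$ over $\Phi(\nu)$ is the same as minimizing it over $S$. For $x\in S$, the second inclusion shows that $y=(1-\lambda)x$ satisfies

$$y\in\Phi(\mu),\qquad 0\le g(y)\le(1-\lambda)g(x)+\lambda D\le2\lambda D.\tag{7}$$

In particular $g\ge-\lambda D/(1-\lambda)$ on $S$, whence

$$-\frac{\lambda D}{1-\lambda}\le\varphi(\nu)-\varphi(\mu)\le\lambda D.\tag{8}$$

Since $\lambda\le1/2$ and $\lambda\le2\varepsilon/(\kappa p)$, the Lipschitz estimate holds with any positive $L\ge4D/(\kappa p)$.

*The solutions.* Let $R$ bound the norm on $\Psi(\mu)$. Fix $\rho>0$ and take $\eta$ from Proposition 2.1. For all sufficiently small $\varepsilon$ we have $2\lambda D\le\eta$ and $2\lambda(R+\rho)\le\rho$. For $x\in S$ and $y=(1-\lambda)x$, (7) then gives $d(y,\Psi(\mu))<\rho$, and consequently

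$$\|x-y\|=\frac{\lambda}{1-\lambda}\|y\|\le2\lambda(R+\rho)\le\rho .$$

So $S$ lies within distance $2\rho$ of $\Psi(\mu)$. It is therefore compact, $g$ attains its minimum on it, and

$$\emptyset\ne\Psi(\nu)\subseteq S\subseteq\{x\mid d(x,\Psi(\mu))<2\rho\}.$$

The choice $\rho=1$ provides $\delta$. Every open set containing the compact set $\Psi(\mu)$ contains the set on the right for some $\rho>0$, which gives upper semicontinuity. ∎

We turn to lower semicontinuity, which can fail under the assumptions of Theorem 3.1 [4, Ex. 4.5]. As in [4], we specialize to $H(x)=\{z\mid z\le h(x)\}$, where $h:\mathbb R^m\to\mathbb R^s$ has concave components. With $F_\mu$ the distribution function of $\mu$, the problem becomes

$$(P')\qquad\min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}.$$

We take for $\mathcal B$ the sets $z+\mathbb R^s_-$, so that $\alpha_{\mathcal B}$ is the Kolmogorov distance $d_K(\nu,\mu)=\sup_z|F_\nu(z)-F_\mu(z)|$.

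Following [1], a function on $\mathbb R^m$ is *weakly analytic* if, whenever it is constant on a nondegenerate segment, it is constant on the line through that segment.

**Theorem 3.2** *Let $(P')$ satisfy the assumptions of Theorem 3.1, and suppose further that*

1. *$X=\{x\mid\gamma_j(x)\le0,\ j=1,\dots,k\}$ with convex functions $\gamma_j:\mathbb R^m\to\mathbb R$;*
2. *$g$, the $h_i$ and the $\gamma_j$ are weakly analytic;*
3. *no segment joining two distinct points of $h(\Psi(\mu))$ lies in $\{z\mid F_\mu(z)=p\}$.*

*Then $\Psi$ is both upper and lower semicontinuous at $\mu$ with respect to $d_K$.*

This contains [4, Th. 3.6]. There, strict convexity is assumed on a convex set containing $h(\Psi(\mu))$. The condition is printed for $F_\mu$ and used for $F_\mu^r$ (see [4, Lemma 3.5]), and either version implies assumption 3. The case distinction below is adapted from that lemma.

**Proof.** Only lower semicontinuity remains to be shown. If it fails, there are an open set $O$, a point $x^*\in O\cap\Psi(\mu)$ and measures $\nu_n\to\mu$ with $O\cap\Psi(\nu_n)=\emptyset$.

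*Case 1: $F_\mu(h(\hat x))>p$ for some $\hat x\in\Psi(\mu)$.* Use this point as the Slater point in the preceding proof. Then $D=0$, so (8) gives $\varphi(\nu_n)=\varphi(\mu)$ for large $n$. By (6) and convexity of $g$, we have $(1-\lambda_n)x^*+\lambda_n\hat x\in\Psi(\nu_n)$ with $\lambda_n\to0$. These points eventually lie in $O$, a contradiction.

*Case 2: $F_\mu\circ h=p$ on $\Psi(\mu)$.* Let $x,x'$ belong to the convex set $\Psi(\mu)$ and let $t\in[0,1]$. By (4), concavity of the $h_i$ and monotonicity of $F_\mu$,

$$p\le F_\mu\big((1-t)h(x)+th(x')\big)\le F_\mu\big(h((1-t)x+tx')\big)=p.$$

Assumption 3 gives $h(x)=h(x')$. Thus $h$, like $g$, is constant on $\Psi(\mu)$.

By Theorem 3.1 and compactness of $\Psi(\mu)$, we may pass to a subsequence and choose $x_n\in\Psi(\nu_n)$ converging to some $\bar x\in\Psi(\mu)$. Since $x_n\notin O$, we have $\bar x\ne x^*$. Choose a point $\bar x+v\in O$ strictly between $\bar x$ and $x^*$.

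Suppose that a convex, weakly analytic function $a$ is constant on $[\bar x,x^*]$. It is then constant on $\bar x+\mathbb Rv$. For all $x$ and $\theta\in(0,1)$, convexity gives

$$a\big((1-\theta)x+\theta(\bar x+v/\theta)\big)\le(1-\theta)a(x)+\theta a(\bar x).$$

Letting $\theta\downarrow0$, as usual for recession directions [10, §8], we obtain

$$a(x+v)\le a(x)\qquad\text{for all }x\in\mathbb R^m.\tag{9}$$

This applies to $g$ and to each $-h_i$. Hence $g(x_n+v)\le g(x_n)$ and $F_{\nu_n}(h(x_n+v))\ge F_{\nu_n}(h(x_n))\ge p$.

Next consider $\gamma_j$, which is nonpositive on $[\bar x,x^*]$. If $\gamma_j(\bar x+v)<0$, then $\gamma_j(x_n+v)<0$ for large $n$. Otherwise the convex function $\gamma_j$ attains its maximum over the segment at an inner point, so it is constant on the segment, and (9) gives $\gamma_j(x_n+v)\le\gamma_j(x_n)\le0$.

Therefore $x_n+v\in\Psi(\nu_n)$ for large $n$. Since $x_n+v\to\bar x+v\in O$, this is again a contradiction. ∎

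## 4 An Example

Under the assumptions of Theorem 3.1, estimate (8) yields

$$\limsup_{\nu\to\mu}\frac{|\varphi(\nu)-\varphi(\mu)|}{\alpha_{\mathcal B}(\nu,\mu)}\le\frac{D}{\kappa p}=\frac{|r|\,p^{r-1}\,\big(g(\hat x)-\varphi(\mu)\big)}{p^r-q^r}.\tag{10}$$

Equality can occur for every $r<0$ and $0<p<q<1$.

**Example 4.1** In $(P')$ let $m=s=1$, $X=\mathbb R$, $g(x)=h(x)=x$, and $F_\mu(z)=(1-z)^{1/r}$ for $z\le0$. By Borell's theorem [3], a probability density $f$ on $\mathbb R$ defines an $r$-concave measure if $\{f>0\}$ is an interval on which $f^{r/(1-r)}$ is convex. Here that power is affine, so (4) holds.

The $t$-quantile of $\mu$ is $z_t=1-t^r$, and $\Psi(\mu)=\{z_p\}$. With $\hat x=z_q$, the right side of (10) equals $|r|p^{r-1}$. For $0<\varepsilon<p$, form $\nu_\varepsilon$ from $\mu$ by moving the mass of $(z_{p-\varepsilon},z_p]$ to the point $z_{p-\varepsilon}$. Then $d_K(\nu_\varepsilon,\mu)=\varepsilon$ and $\varphi(\nu_\varepsilon)=z_{p-\varepsilon}$, so

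$$\frac{|\varphi(\nu_\varepsilon)-\varphi(\mu)|}{d_K(\nu_\varepsilon,\mu)}=\frac{(p-\varepsilon)^r-p^r}{\varepsilon}\longrightarrow|r|p^{r-1}\qquad(\varepsilon\downarrow0).$$
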